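# Causal Discovery from a Census of Ongoing Events

Claude

*Autonomous unpublished manuscript*

**Abstract**

Events with a duration can be observed in a way that point events cannot: at a single moment, we can count how many occurrences of each event are ongoing. Such a census contains no start times, end times, or temporal order. We ask how much of the causal model it retains. For acyclic networks of conditioned Poisson processes, we prove that the distribution of a census determines the causal graph. If durations have unbounded support, it also determines the rates and the entire duration distribution of every non-isolated event, up to one unit of time per connected component. This holds for all parameter values, without faithfulness and without a parametric model for durations. We further give a formula in two counts that reveals the presence, direction, and sign of a monotone direct effect, even under hidden confounders and mediators. In contrast, a census cannot orient a triggered pair of events.

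## 1 Introduction

Causal discovery from events usually starts from a log of what happened when. Many studies have no such log, and only record what is going on at the time of observation.

Consider a one-day survey of long-term care patients. For each patient, a nurse writes down the number of open wounds, running infusions, and active antibiotic courses. We would like to know whether wounds lead to antibiotics, whether they do so directly, and how long a course lasts. The survey seems unable to tell us. It does not say what came first, and for an event in isolation the count depends only on the product of its rate and its mean duration.

Cornanguer, Cüppers, and Vreeken (2026) recently proposed a causal model for events with durations, in which an event can change the rate of another for as long as it is ongoing. They learn this model from complete event sequences, and observe that accuracy drops as the time resolution gets coarser. We ask what remains identifiable when there is no time information at all.

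For conditioned Poisson processes, nearly everything remains. While the oldest ongoing occurrence of an event lasts, younger occurrences have no further effect on other events. They accumulate like the ticks of a clock, and so a count measures how long its event has been exerting its influence. We show that these clocks can be read, synchronized, and calibrated from the joint distribution of the counts.

We make four contributions.

(a) We prove that a census identifies the causal graph, for arbitrary unknown duration distributions.

(b) For durations with unbounded support, we characterize exactly which models share a census distribution. Only time units and the dynamics of isolated events are lost.

(c) We derive a pairwise formula for direct effects, and from it a consistent algorithm that tolerates hidden events.

(d) We show how identifiability fails with triggering, with on/off data, and with bounded durations.

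## 2 Preliminaries

We briefly recall the mechanisms we study and the tools we use.

### 2.1 Interval-Based Mechanisms

In the model of Cornanguer et al. (2026), every event has a background Poisson process. A *conditioned Poisson process* adds occurrences at a constant rate while a conjunction of predicates $on(e_j)$ and $\neg on(e_j)$ holds. A *triggered process* lets each start of a parent cause, with some probability, one start of the child after an exponential delay. Occurrences may overlap, and an event is ongoing whenever at least one of its occurrences is.

### 2.2 Poisson Processes

We use standard facts about Poisson processes (Last and Penrose 2018). Restrictions to disjoint sets are independent Poisson processes, and independent marking and measurable mapping preserve the Poisson property. In particular, an event with constant rate $f$ and independent durations of mean $m$ has a $\mathrm{Poisson}(fm)$ number of ongoing occurrences, whatever the shape of the duration distribution. This is the classical insensitivity of the infinite-server queue.

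## 3 Theory

We now define the model and the census, and state our results. All proofs are in the Appendix.

### 3.1 Notations

We refer to events $e_1,\dots,e_d$ by their indices. A *state* $x\in\{0,1\}^d$ records which events are ongoing, and $\mathbf 1$ is the state in which all are. For a function $f$ of the state, $\Delta_i f(x)$ is its value with $x_i$ set to 1 minus its value with $x_i$ set to 0. For a function $\varphi$ of a count vector $k\in\mathbb N_0^d$, we write $\nabla_j\varphi(k)=\varphi(k+\mathbf e_j)-\varphi(k)$, where $\mathbf e_j$ is the $j$-th unit vector.

### 3.2 Causal Model

The background and conditioned Poisson processes of an event add up to a positive function of the state. Every positive function arises in this way, so we work with the total rate.

**Definition 1 (Conditioning Model).** *A conditioning model assigns to each event $i$ a rate function $f_i:\{0,1\}^d\to(0,\infty)$ and a distribution $G_i$ on $(0,\infty)$ with finite mean $m_i$. In state $x$, occurrences of $i$ start at rate $f_i(x)$, and their durations are drawn independently from $G_i$. The causal graph has an edge $i\to j$ when $\Delta_i f_j\not\equiv0$, and is required to be acyclic.*

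We write $S_i(s)=G_i((s,\infty))$, and call durations *unbounded* if $S_i(s)>0$ for all $i$ and $s$. The log-normal durations in the experiments of Cornanguer et al. are an example.

**Definition 2 (Census).** *The census $N=(N_1,\dots,N_d)$ lists the number of ongoing occurrences of each event at one fixed time in the stationary process.*

We measure time backwards from the census and call it *age*. The state at age $s$ is $X(s)$, and $X=X(0)$, so that $X_i=\mathbb 1\{N_i>0\}$. In our example, each patient provides one draw of $N$.

### 3.3 Data Modeling

Let $R_i$ be the age of the oldest ongoing occurrence of $i$, with $R_i=0$ if there is none. We define the *clock* of $i$, its total, and its *reading* as

$$\Lambda_i(r)=\int_0^r f_i(X(s))\,S_i(s)\,ds,\qquad \Lambda_i=\Lambda_i(\infty),\qquad Y_i=\Lambda_i(R_i).$$

We show in Lemma 1 that $N_i$ is zero if $Y_i=0$, and is $1+\mathrm{Poisson}(Y_i)$ otherwise. A patient with four open wounds has probably had a wound for longer than a patient with one. The difficulty is that each clock runs at an unknown speed, which depends both on the durations and on the unobserved history of the parents.

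### 3.4 Identifiability

Multiplying all rates in a connected component by $c$, and dividing all its durations by $c$, only changes the unit of time. Our main result says that this is the only ambiguity, apart from isolated events.

**Theorem 1 (Identifiability from a Census).** *Let $(f_i,G_i)_i$ and $(\tilde f_i,\tilde G_i)_i$ be conditioning models.*

*(i) If they have the same census distribution, they have the same causal graph.*

*(ii) Suppose both have unbounded durations. They have the same census distribution if and only if they have the same graph, $f_im_i=\tilde f_i\tilde m_i$ for each isolated event, and for each other connected component $C$ there is a $c>0$ with*

$$\tilde f_i=c\,f_i\quad\text{and}\quad \tilde S_i(s)=S_i(cs)\qquad\text{for all } i\in C,\ s\ge0 .$$

A single edge thus removes insensitivity completely, at both of its ends. Knowing one mean duration in a component fixes its time unit, and with it the distribution of its event sequences, with or without interventions.

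The proof starts from an explicit formula.

**Theorem 2 (Edge Formula).** *In a conditioning model, let $\varphi:\mathbb N_0^d\to\mathbb R$ be Lipschitz and not depend on coordinate $i$. Then*

$$\lim_{u\to\infty}\mathbb E\big[(-u)^{N_i+1}\varphi(N)\big]=\mathbb E\Big[\mathbb 1\{N_i=0\}\sum_{j\ne i}\frac{\Delta_i f_j(X)}{f_i(X)}\,\nabla_j\varphi(N)\Big].$$

Intuitively, the alternating weights compare patients in whom $i$ has only just switched on with patients in whom it is off. In that short time, only the direct children of $i$ can respond.

### 3.5 Limits of Identifiability

Two events suffice to show why the restrictions in Theorem 1 matter.

**Proposition 1 (Non-Identifiability).**

*(i) If a source event $1$ triggers event $2$, its only child, then the distribution of $(N_1,N_2)$ is also produced by a model in which $2$ triggers $1$.*

*(ii) Every strictly positive distribution of two dependent indicators $(X_1,X_2)$ is produced both by a conditioning model $1\to2$ and by a conditioning model $2\to1$.*

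*(iii) In a conditioning model $1\to2$ with $S_2(\tau)=0$, the census depends on $G_1$ only through $m_1$ and the values of $S_1$ on $[0,\tau]$.*

## 4 Algorithm

We next turn the edge formula into a discovery procedure. Here, any subset of the events may be hidden.

### 4.1 Edge Selection

Taking $\varphi(k)=k_j$ in Theorem 2 gives

$$\kappa_{ij}:=\lim_{u\to\infty}\mathbb E\big[(-u)^{N_i+1}N_j\big]=\mathbb E\Big[\mathbb 1\{N_i=0\}\,\frac{\Delta_if_j(X)}{f_i(X)}\Big]. \tag{1}$$

The limit involves only $N_i$ and $N_j$, yet it vanishes whenever there is no edge $i\to j$, whatever confounders or mediators connect the two. Call an edge *monotone* if $\Delta_if_j\ge0$ everywhere or $\Delta_if_j\le0$ everywhere. Every state has positive probability, so a monotone edge has $\kappa_{ij}\neq0$, with the sign of the effect.

**Algorithm 1** EDGESELECTION

**Require:** Independent censuses $N^1,\dots,N^n$ of the observed events

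1. Set $u=(\log n)^{1/3}$.
2. For each observed pair $i\ne j$, compute $\hat\kappa_{ij}=\frac1n\sum_{t=1}^n(-u)^{N_i^t+1}N_j^t$.
3. Return $i\to j$, with the sign of $\hat\kappa_{ij}$, whenever $|\hat\kappa_{ij}|>u^{-1/2}$.

### 4.2 Computational Complexity

For $p$ observed events, the algorithm needs $O(np^2)$ operations. It does not search over parent sets.

### 4.3 Guarantees

**Theorem 3 (Consistency).** *Consider a conditioning model in which all edges between observed events are monotone, and $1-S_l(s)=O(s)$ as $s\to0$ for every event $l$. Then $\hat\kappa_{ij}-\kappa_{ij}=O_P((\log n)^{-1/3})$. With probability tending to one, Algorithm 1 returns exactly the direct edges between observed events, with their signs.*

This rate is slow, and we do not claim that it is optimal or that the algorithm is accurate on small samples.

## 5 Related Work

Causal discovery from event sequences uses timestamps, both for point events (Qiao et al. 2023; Cüppers et al. 2024) and for intervals (Cornanguer et al. 2026). We take our mechanisms from the latter work, but do not rely on its identifiability theorem.

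Closest to our question is the recovery of dynamics from a steady state. For Gaussian Lyapunov models, Dettling et al. (2023) identify the drift given a simple graph and the noise covariance, and Améndola et al. (2025) characterize which acyclic graphs remain equivalent. For linear systems with non-Gaussian noise, Recke and Hansen (2026) identify the drift up to scale, for generic parameters. Schwank and Drton (2026) study nonparametric drift recovery for diffusions with acyclic structure, and Wittenstein, Leibovich, and Hilfinger (2022) infer reaction rates from stationary molecule counts by balancing probability fluxes. All of these use the stationarity equation of a Markov process. With general durations, our counts are not Markov and satisfy no such closed equation. Theorem 1 identifies the graph, the rates, and the memory of the process together, with no exceptional parameter set.

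In queueing, service time distributions are estimated from the count observed over time (Bingham and Pitts 1999), as is the routing of infinite-server networks (Gupta et al. 2025). For static count models, Park and Raskutti (2015) orient edges by overdispersion. They assume each count is Poisson given the counts of its parents, whereas ours depend on the parents' unobserved histories.

Two of our ingredients are classical. Poisson mixtures are identifiable (Teicher 1961), and alternating weights on counts were used for extrapolation by Good and Toulmin (1956).

## 6 Worked Example

Our results are theoretical, and we illustrate them with an exact calculation. Let wounds (event 1) start at rate $a$, and antibiotic courses (event 2) at rate $b+gx_1$ with $g>0$. Let both have exponential durations of mean one. Then $Y_1=a(1-e^{-R_1})$, and

$$\mathbb E[N_2\mid Y_1=y]=b+g-\tfrac ga\,(e^{-y}-e^{-a}).$$

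Equation (3) in the Appendix gives

$$\mathbb E\big[(-u)^{N_1+1}N_2\big]=\frac{g\,e^{-a}}{a}\cdot\frac u{u+1}+O(ue^{-au}),$$

which tends to $ge^{-a}/a$, as (1) predicts. In the opposite direction, $N_2$ is Poisson with mean $\Lambda_2\ge b$ given the history of wounds. Hence

$$\big|\mathbb E\big[(-u)^{N_2+1}N_1\big]\big|=u\,\mathbb E\big[e^{-(1+u)\Lambda_2}N_1\big]\le ua\,e^{-(1+u)b}\longrightarrow0 .$$

## 7 Conclusion

We asked what a count of ongoing events reveals about the process behind it. For conditioning models it determines the causal graph and, with unbounded durations, the dynamics of every non-trivial component up to the unit of time. Monotone direct effects can be read from pairs of counts. Optimal estimation rates remain open, as do models with feedback and networks that mix conditioning with triggering.

## A Appendix

### A.1 Counts as Clocks

We number the events in topological order. Let $f_-$ and $f_+$ be the smallest and largest of all rates. Then $\lambda_-\le\Lambda_i\le\lambda_+$, where $\lambda_-=f_-\min_l m_l$ and $\lambda_+=f_+\max_l m_l$.

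We construct the stationary process from independent Poisson processes $\Pi_i$ of *candidates* $(s,v,\ell)\in(0,\infty)\times(0,f_+]\times(0,\infty)$, with intensity $ds\,dv\,G_i(d\ell)$. A candidate starts at age $s$ and covers the ages $(s-\ell,s]$. It is accepted as an occurrence if $v\le f_i(X(s))$, which depends only on earlier events. We call it *live* if $\ell>s$ and *finished* otherwise. Thus $N_i$ counts the live occurrences, and for $s>0$,

$$X_i(s)=1\iff s\le R_i\ \text{ or a finished occurrence of $i$ covers } s. \tag{2}$$

The numbers of live candidates are independent Poisson variables with means at most $\lambda_+$, and they dominate the counts.

**Lemma 1 (Clock Representation).**

*(a) Given $\Pi_{<i}$, the reading $Y_i$ is distributed as $(\Lambda_i-\xi)^+$ with $\xi\sim\mathrm{Exp}(1)$, independently of the finished candidates of $i$.*

*(b) Given $Y$, the counts are independent, with $N_i=0$ if $Y_i=0$ and $N_i\sim1+\mathrm{Poisson}(Y_i)$ otherwise. In particular, every count vector has positive probability.*

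*(c) The law of $N$ determines the law of $Y$, and the law of $(Y_{<j},\Lambda_j)$ for every $j$.*

*Proof.* Given $\Pi_{<i}$, the ages of the live occurrences form a Poisson process with intensity $f_i(X(s))S_i(s)$, independent of the finished candidates. The clock maps it to a unit-rate process on $[0,\Lambda_i]$, whose largest point is $Y_i$. This proves (a).

Given $Y_i>0$, the number of remaining points is $\mathrm{Poisson}(Y_i)$. By (2), these points do not affect the path of $X_i$. We can therefore generate all paths and readings first, and add the remaining points independently afterwards. By (a), every state has positive probability. This proves (b).

For (c), take a nonempty set $J$ of events, and define on $(0,\lambda_+]^J$ the measure

$$\mu_J(dy)=e^{-\sum_j y_j}\,\mathbb P(Y_J\in dy,\ Y_l=0\text{ for } l\notin J).$$

By (b), every $k$ with support $J$ satisfies

$$\mathbb P(N=k)=\int\prod_{j\in J}\frac{y_j^{k_j-1}}{(k_j-1)!}\,\mu_J(dy).$$

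We thus know all moments of a measure with bounded support, which determines the measure. This gives the law of $Y$. Finally, by (a), for bounded $\psi$ and $y>0$,

$$\mathbb E[\psi(Y_{<j});\,Y_j\in dy]=e^y\,\mathbb E\big[\psi(Y_{<j})\,e^{-\Lambda_j}\mathbb 1\{\Lambda_j>y\}\big]\,dy .$$

These tail functions determine the law of $(Y_{<j},\Lambda_j)$. □

### A.2 The Edge Formula

*Proof of Theorem 2.* For $r\ge0$, define the *$r$-system* by replacing $R_i$ with $r$ in (2) and generating all later events from their original candidates. Let $N^{(r)}$ be its counts for the events other than $i$, with coordinate $i$ set to zero. Then $\varphi(N)=\varphi(N^{(R_i)})$. Given $\Pi_{<i}$, the family $(N^{(r)})_r$ is independent of the live candidates of $i$.

For $0\le y<\Lambda_i$, let $\rho(y)$ solve $\Lambda_i(\rho(y))=y$, and put

$$M(y)=\mathbb E\big[e^{-\Lambda_i}\,\mathbb 1\{y<\Lambda_i\}\,\varphi(N^{(\rho(y))})\big].$$

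This function is bounded. By Lemma 1,

$$\mathbb E[(-u)^{N_i}\varphi(N)]=M(0)-u\int_0^\infty e^{-(1+u)y}e^yM(y)\,dy,$$

and hence

$$\mathbb E\big[(-u)^{N_i+1}\varphi(N)\big]=u^2\int_0^\infty e^{-uy}\big(M(y)-M(0)\big)\,dy. \tag{3}$$

Let $D$ be the right-hand side in Theorem 2. Put $\delta=2y/f_-$ and $\epsilon(\delta)=\max_l(1-S_l(\delta))$, which tends to zero with $y$. By (3) and dominated convergence, it suffices to show that as $y\to0$,

$$M(y)-M(0)=Dy+O\big(y^2+y\,\epsilon(\delta)\big). \tag{4}$$

For small $y$ we have $y<\lambda_-$ and $S_i(\delta)\ge\frac12$, so $\rho:=\rho(y)\le\delta$. Call a candidate *fresh* if it belongs to an event $j>i$ and has age at most $\delta$. The number $K$ of fresh candidates is Poisson with mean $O(\delta)$. It is independent of the $\sigma$-field $\mathcal F$ generated by all other candidates, which determines $\rho$ and $\Lambda_i$.

Let $Q\in\mathcal F$ be the event that no other candidate starts or ends at an age in $[0,\delta]$. Starts and ends of candidates each occur at rate $f_+$ per event, so $\mathbb P(Q^c)=O(\delta)$.

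The $\rho$-system and the $0$-system agree at all ages above $\delta$. Therefore $W=\varphi(N^{(\rho)})-\varphi(N^{(0)})$ is bounded in absolute value by a constant times $K$. The events $Q^c$ and $\{K\ge2\}$ thus each contribute $O(\delta^2)$ to $M(y)-M(0)=\mathbb E[e^{-\Lambda_i}W]$.

On $Q$, let $k^\circ$ be the counts of the $0$-system without the fresh candidates, and let $x^\circ$ be the corresponding state. Without fresh candidates, the $0$-system is in state $x^\circ$ throughout $[0,\delta]$. The $\rho$-system differs only in that $i$ is on up to age $\rho$. Integrating over the single fresh candidate, we get on $Q$

$$\mathbb E[W\,\mathbb 1\{K=1\}\mid\mathcal F]=\mathbb P(K=0)\sum_{j>i}\Delta_if_j(x^\circ)\,\nabla_j\varphi(k^\circ)\int_0^\rho S_j(s)\,ds .$$

On $Q$ we also have $y=f_i(x^\circ)\int_0^\rho S_i$, so that $\int_0^\rho S_j=(1+O(\epsilon(\delta)))\,y/f_i(x^\circ)$. Moreover, $k^\circ=N^{(0)}$ on $Q\cap\{K=0\}$, which has probability $1-O(\delta)$. Writing $X^{(0)}$ for the state of $N^{(0)}$, we obtain (4) with the coefficient

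$$\mathbb E\Big[e^{-\Lambda_i}\sum_{j>i}\frac{\Delta_if_j(X^{(0)})}{f_i(X^{(0)})}\,\nabla_j\varphi(N^{(0)})\Big].$$

This equals $D$, because $\mathbb P(N_i=0\mid\Pi_{<i},N^{(0)})=e^{-\Lambda_i}$, because $N=N^{(0)}$ when $N_i=0$, and because $\Delta_if_j=0$ for $j<i$. □

### A.3 Identifiability of the Graph

The edge formula adds up the effects of $i$ on all its children. We show that these terms can never cancel for all $\varphi$ at once.

**Lemma 2 (No Cancellation).** *Let $g_1,\dots,g_d$ be real functions of the state. If $\sum_j\mathbb E[g_j(X)\nabla_j\varphi(N)]=0$ for all finitely supported $\varphi$, then all $g_j$ vanish.*

*Proof.* Let $\pi$ be the mass function of $N$, extended by zero outside $\mathbb N_0^d$, and let $x(k)$ be the state of $k$. Taking for $\varphi$ the indicator of $k$ gives

$$\sum_j g_j(x(k-\mathbf e_j))\,\pi(k-\mathbf e_j)=\pi(k)\sum_jg_j(x(k)). \tag{5}$$

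Suppose $x$ is a maximal state at which some $g_j$ is nonzero, and let $J$ be its support. For $j\notin J$, take $k$ equal to 2 on $J$, 1 at $j$, and 0 elsewhere. By maximality, (5) reduces to $g_j(x)\pi(k-\mathbf e_j)=0$, so $g_j(x)=0$. Hence $w=(g_j(x))_{j\in J}$ is a nonzero vector. Let $\sigma$ be the sum of its entries, and let $j$ now be the first index with $w_j\ne0$.

Apply (5) to all $k$ that are at least 2 on $J$ and zero elsewhere. With $\mu_J$ from Lemma 1, and $\partial_w$ the derivative in direction $w$, we obtain

$$\int(\partial_w\psi-\sigma\psi)\,d\mu_J=0$$

for every polynomial $\psi$ divisible by $\prod_{l\in J}y_l$. The identity extends to all smooth $\psi$ with compact support in $(0,\infty)^J$, by approximating $\psi/\prod_l y_l$ with polynomials in $C^1([0,\lambda_+]^J)$. The measure $e^{\sigma y_j/w_j}\mu_J(dy)$ therefore has zero distributional derivative in direction $w$ on the open orthant. Consequently, if $y\in\operatorname{supp}\mu_J$ has positive coordinates, then $y+tw\in\operatorname{supp}\mu_J$ for all small $|t|$.

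Let $Z$ be the projection of $\operatorname{supp}\mu_J$ onto the coordinates up to and including $j$. It is compact. We claim that every $z\in Z$ with positive coordinates lifts to a support point with positive coordinates. By Lemma 1(a), given $\Pi_{\le j}$, there is positive probability that the later readings lie in $[\lambda_-/3,\lambda_-/2]$ on $J$ and vanish off $J$. So $\mu_J$ charges the product of any neighborhood of $z$ with this compact box, which proves the claim.

Now take a support point $y$ with positive coordinates. Among the $z\in Z$ that agree with $y$ before coordinate $j$, choose one with the largest $z_j$. Lift it, and move slightly along $w$ or $-w$. This increases coordinate $j$ and leaves the earlier coordinates unchanged, a contradiction. □

*Proof of Theorem 1(i).* Fix $i$. Set $g_i=0$, and for $j\ne i$ set

$$g_j(x)=(1-x_i)\Big(\frac{\Delta_if_j}{f_i}-\frac{\Delta_i\tilde f_j}{\tilde f_i}\Big)(x).$$

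Given a finitely supported $\varphi$, apply Theorem 2 in both models to $\varphi$ with its $i$-th argument fixed at zero. The left-hand sides agree, so Lemma 2 applies. Neither ratio depends on $x_i$, and so

$$\Delta_if_j/f_i=\Delta_i\tilde f_j/\tilde f_i\qquad\text{for all } i\neq j. \tag{6}$$

In particular, the two graphs coincide. □

### A.4 Identifiability of Rates and Durations

From here on, durations are unbounded. We write

$$H_i(r)=\int_0^rS_i(s)\,ds,\qquad T_i=m_i-H_i,\qquad a_i=f_i(\mathbf 1)\,H_i .$$

The function $H_i$ is strictly increasing and locally bi-Lipschitz. A set $C$ of events is *ancestral* if it contains the parents of its members. For such a set,

$$O_C(r):=\{R_l>r\ \text{ for all } l\in C\}=\{Y_l>a_l(r)\ \text{ for all } l\in C\}. \tag{7}$$

This follows in topological order: if all parents of $l$ have $R>r$, then $\Lambda_l(r)=a_l(r)$, and the clock of $l$ is strictly increasing.

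**Lemma 3 (Steering).** *Let $C$ be ancestral and $r\ge0$.*

*(a) Let $f$ be a function of $x_C$. Given $O_C(r)$, the essential supremum of $\int_0^\infty f(X(s))S_j(s)\,ds$ is $f(\mathbf 1)H_j(r)+T_j(r)\max f$. The essential infimum is the same with $\min f$. Without conditioning, the values are those for $r=0$.*

*(b) For $s>r$, the random variables $q_x=\mathbb P(X_C(s)=x\mid Y_C)$, with $x\in\{0,1\}^C$, are linearly independent on $O_C(r)$.*

*Proof.* For $r<r'<L$ and $x\in\{0,1\}^C$, let $B_x$ be the following event. If $x_l=1$, then $R_l>L$. If $x_l=0$, then $r<R_l<r'$ and $X_l=0$ on $[r',L]$. Given the earlier events, each requirement asks a Poisson process for a point in a set of positive intensity and, if $x_l=0$, for no point in a disjoint set of finite intensity. Hence $\mathbb P(B_x)>0$.

The bounds in (a) clearly hold. They are approached on $B_x$ as $r'\downarrow r$ and $L\to\infty$, with $x$ a maximizer or minimizer of $f$.

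For (b), increasing $r$ only shrinks $O_C(r)$. We may therefore assume that $\eta:=f_+(s-r)<f_-T_l(s)$ for all $l\in C$. Define the $Y_C$-measurable events

$$A_x=O_C(r)\cap\{Y_l>a_l(r)+\eta\ \text{ whenever } x_l=1\}.$$

On $O_C(r)$ we have $\Lambda_l(s)\le a_l(r)+\eta$, so $A_x$ implies $X_C(s)\ge x$. For $r'=s$ and large $L$, we have $B_x\subseteq A_x\cap\{X_C(s)=x\}$. The matrix $\mathbb E[\mathbb 1_{A_x}q_{x'}]$ is thus triangular with a positive diagonal. □

The next lemma extracts real time from the tail of a clock total.

**Lemma 4 (Calibration).** *Let $U$ be a set of source events, and let*

$$Z_r=\int_r^\infty\mathbb 1\{\text{a finished occurrence of an event in $U$ covers } s\}\,S_j(s)\,ds .$$

*Then for every $r>0$,*

$$\lim_{u\to\infty}\frac{\mathbb E\,e^{-uZ_0}}{\mathbb E\,e^{-uZ_r}}=\exp\Big(-\sum_{l\in U}\big(f_l\,r-a_l(r)\big)\Big).$$

*Proof.* The finished occurrences of $U$ form a Poisson process. Call one *young* if it starts at an age at most $r$, and *straddling* if it starts at an age above $r$ and ends at an age below $r$. Let $Z^{y}$ be the value of $Z_0$ computed from the young ones alone. Let $A$ be the event that none straddles, and let $\mathbb P_u$ be the law reweighted by $e^{-uZ_r}$.

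We always have $Z_0\ge Z_r$, and on $A$ we have $Z_0=Z^y+Z_r$. Since $Z^y$ is independent of $(Z_r,\mathbb 1_A)$, the ratio differs from $\mathbb P_u(A)\,\mathbb Ee^{-uZ^y}$ by at most $\mathbb P_u(A^c)$. As $S_j>0$, the term $\mathbb Ee^{-uZ^y}$ tends to the probability of no young occurrence. Their expected number is $\sum_{l\in U}f_l\int_0^r(1-S_l)$, so this probability is the claimed limit.

It remains to show that $\mathbb P_u(A^c)\to0$. Fix $\varepsilon>0$.

Let $A_1$ be the event that a straddling occurrence starts in $(r,r+\varepsilon]$. Deleting all such occurrences turns $Z_r$ into a variable that is no larger, is independent of $A_1$, and equals $Z_r$ on $A_1^c$. Hence

$$\mathbb P_u(A_1)\le\mathbb P(A_1)/\mathbb P(A_1^c)\le e^{\varepsilon\sum_{l\in U} f_l}-1 .$$

Let $A_2$ be the event that a straddling occurrence starts beyond $r+\varepsilon$. Let $Z'$ be the value of $Z_r$ computed from the occurrences that do not meet $[r,r+\varepsilon]$. On $A_2$ we have $Z_r\ge Z'+H_j(r+\varepsilon)-H_j(r)$. With a probability $p_\varepsilon>0$, independently of $Z'$, no finished occurrence meets that interval, and then $Z_r=Z'$. Hence

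$$\mathbb P_u(A_2)\le e^{-u(H_j(r+\varepsilon)-H_j(r))}/p_\varepsilon .$$

Letting $u\to\infty$ and then $\varepsilon\to0$ completes the proof. □

*Proof of Theorem 1(ii).* The conditions are sufficient, because components are independent, a change of time unit preserves the census, and an isolated event has a $\mathrm{Poisson}(f_im_i)$ count.

For necessity, part (i) gives a common graph, and we fix a common topological order. We prove the following by induction on $j$.

> For each connected component $C$ of the graph induced on $\{1,\dots,j\}$, there are a constant $c_C>0$ and an increasing homeomorphism $\theta_C$ of $[0,\infty)$ such that $\tilde f_l=c_Cf_l$ and $\tilde a_l\circ\theta_C=a_l$ for all $l\in C$. If $|C|\ge2$, then $\theta_C(r)=r/c_C$.

For $j=d$ and $|C|\ge2$, this gives $c_C\tilde H_l(r/c_C)=H_l(r)$. Taking right derivatives proves the theorem.

If $j$ is a source, then $f_jm_j=\mathbb EN_j=\tilde f_j\tilde m_j$. So $a_j$ and $\tilde a_j$ have the same range, and we take $c_{\{j\}}=\tilde f_j/f_j$ and $\theta_{\{j\}}=\tilde a_j^{-1}\circ a_j$.

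Now let $j$ have parents, and consider the components of $\{1,\dots,j-1\}$ that contain one. They are ancestral and mutually independent. By Lemma 1(c), $(Y_{<j},\Lambda_j)$ has the same law in both models. By (7), $O_C(r)$ in the first model and $\tilde O_C(\theta_C(r))$ in the second are the same condition on $Y_C$. By (6),

$$\Delta_i\tilde f_j=c_C\,\Delta_if_j\qquad\text{for } i\in C. \tag{8}$$

We say that distinct components $C$ and $C'$ *interact* if $\Delta_i\Delta_lf_j\not\equiv0$ for some $i\in C$ and $l\in C'$. By (8), this relation is the same in both models, and it implies $c_C=c_{C'}$.

**Step 1: Interacting components have the same $\theta$.** If both have at least two events, this follows from the induction hypothesis. Otherwise, one of them is a single source $\{i\}$, with map $\theta_i$. Call the other $C$.

The events in $V=\{1,\dots,j-1\}\setminus\{i\}$ are independent of event $i$. The probability that no finished occurrence of $i$ covers age $s$ is $e^{-a_i(s)}$. Put $w_s=\mathbb E[\Delta_if_j(X(s))\mid Y_V]$. By (2), for bounded $\psi$,

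$$\mathbb E[\Lambda_j\psi(Y_V)\mid R_i=r]=\text{const}-\int_r^\infty e^{-a_i(s)}S_j(s)\,\mathbb E[w_s\,\psi(Y_V)]\,ds .$$

We have $Y_i=a_i(R_i)$, and $R_i$ has a positive density on $(0,\infty)$. This continuous function of $r$ therefore equals its counterpart in the second model at $\theta_i(r)$. The map $\theta_i$ is locally bi-Lipschitz. Differentiating in $r$, for a countable determining class of $\psi$, shows that for almost every $s$, the function $\tilde w_{\theta_i(s)}$ of $Y_V$ is a positive multiple of $w_s$.

Call $w_s$ *flat beyond $r$* if, on $O_C(r)$, it almost surely equals a function of $Y_{V\setminus C}$ alone. We claim that this holds exactly when $r\ge s$. By independence,

$$w_s=\sum_{x,x'}\Delta_if_j(x,x')\,q_x\,q'_{x'},$$

where $q$ and $q'$ are the variables of Lemma 3(b) for $C$ and for $V\setminus C$. If $r\ge s$, then $q_{\mathbf 1}=1$ on $O_C(r)$, and $w_s$ is flat.

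Suppose instead that $r<s$ and $w_s$ is flat. The $q_x$ sum to one and are linearly independent on $O_C(r)$, so $\sum_{x'}\Delta_if_j(x,x')q'_{x'}$ does not depend on $x$. The $q'_{x'}$ are linearly independent too, so $\Delta_if_j(x,x')$ does not depend on $x$. This contradicts the interaction, and proves the claim.

Applying the claim in both models gives $r\ge s\iff\theta_C(r)\ge\theta_i(s)$ for all $r$. Hence $\theta_C(s)=\theta_i(s)$ for almost every $s$, and by continuity for all $s$.

**Step 2: All the components, and $j$, share one $c$ and one $\theta$.** Merge the components into *blocks*, the connected classes of the interaction relation. By Step 1, each block $b$ has a single pair $(c_b,\theta_b)$. Mixed differences across blocks vanish, so $f_j=\sum_bf^b(x_b)$ with each $f^b$ non-constant. By (8), $\tilde f_j=\sum_bc_bf^b+\beta$ for a constant $\beta$.

Thus $\Lambda_j$ is a sum of independent contributions, one per block. Let $\omega_b=\max f^b-\min f^b>0$. By Lemma 3(a), given $O_b(r)$, the essential supremum and infimum of $\Lambda_j$ differ by

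$$\omega_bT_j(r)+m_j\sum_{b'\ne b}\omega_{b'} .$$

We compute the same quantity in the second model, and subtract the limit as $r\to\infty$ from both. This yields

$$T_j(r)=c_b\,\tilde T_j(\theta_b(r)). \tag{9}$$

At $r=0$ we get $c_b=m_j/\tilde m_j=:c$ for every block. Since $\tilde T_j$ is strictly decreasing, all $\theta_b$ then equal one map $\theta$. Comparing the unconditional essential suprema of $\Lambda_j$ gives $m_j\max f_j=\tilde m_j(c\max f_j+\beta)$, so $\beta=0$. Hence $\tilde f_j=cf_j$, and (9) gives $\tilde a_j\circ\theta=a_j$.

**Step 3: The map $\theta$ is linear.** If one of the components has at least two events, then $\theta(r)=r/c$ by the induction hypothesis. Otherwise, all parents of $j$ are sources.

Choose a maximal parent state $x^*$ with $f_j(x^*)\ne f_j(\mathbf 1)$, and let $U\neq\emptyset$ be the parents that are off in $x^*$. When the other parents are on, $f_j$ equals $f_j(x^*)$ if all of $U$ is off, and $f_j(\mathbf 1)$ otherwise.

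Condition on $R_l=r$ for $l\in U$ and on $R_l=L$ for the other parents. In the second model, the same readings correspond to $\theta(r)$ and $\theta(L)$. By (2), the conditional law of $\Lambda_j$ is weakly continuous in the parents' ages. These ages have a positive joint density, so the two conditional laws agree for all $r,L>0$. As $L\to\infty$, the first converges to the law of

$$f_j(\mathbf 1)H_j(r)+f_j(x^*)T_j(r)+\big(f_j(\mathbf 1)-f_j(x^*)\big)Z_r ,$$

and the second to its counterpart at $\theta(r)$. By Step 2, the deterministic terms agree. Hence $Z_r$ and $c\tilde Z_{\theta(r)}$ have the same law for $r>0$, and by continuity for $r=0$. Lemma 4 now gives

$$\sum_{l\in U}\big(f_l\,r-a_l(r)\big)=\sum_{l\in U}\big(cf_l\,\theta(r)-\tilde a_l(\theta(r))\big).$$

Since $\tilde a_l\circ\theta=a_l$, we conclude that $\theta(r)=r/c$. This completes the induction. □

### A.5 Limits of Identifiability

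*Proof of Proposition 1.* (i) Mark each start of event 1 with its duration, its triggering outcome, and the delay and duration of its child. The marking theorem gives $(N_1,N_2)=(P_1+P_{12},\,P_2+P_{12})$, where the $P$'s are independent Poisson variables with positive means $\nu_1,\nu_2,\nu_{12}$. By symmetry, it suffices to show that every positive triple is attained.

Let all durations equal one, and give event 1 the rate $a=\nu_1+\nu_{12}$. Let $p=\mathbb E(1-\text{delay})^+$. With triggering probability $\alpha$ and background rate $b$, we need $a\alpha p=\nu_{12}$ and $a\alpha+b=\nu_2+\nu_{12}$. For a short mean delay, $p$ is close to one, and the solution has $0<\alpha<1$ and $b>0$.

(ii) Give event 1 exponential durations of mean $\tau$ and the rate $-\tau^{-1}\log\mathbb P(X_1=0)$. Give event 2 exponential durations of mean one. For rates $v=(f_2(0),f_2(1))$, define the continuous map

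$$\Phi_\tau(v)=\big(-\log\mathbb E[e^{-\Lambda_2}\mid X_1=x]\big)_{x=0,1}.$$

We need $\Phi_\tau(v)=t$, where $t_x=-\log\mathbb P(X_2=0\mid X_1=x)>0$. As $\tau\to\infty$, the path of $X_1$ is constant on any fixed window with probability tending to one. So $\Phi_\tau$ tends to the identity, locally uniformly. For large $\tau$, the map $v\mapsto v-\Phi_\tau(v)+t$ sends a small closed ball around $t$ into itself, and Brouwer's theorem gives a solution. The edge is present because the indicators are dependent. Exchanging the events gives the other direction.

(iii) The census is a function of $\Pi_2$ and of the intersections of the occurrences of event 1 with the ages $[0,\tau]$. These intersections form a Poisson process. For occurrences that start inside the window, its intensity involves only $S_1$ on $[0,\tau]$. Those that start before the window end at age $s\in[0,\tau]$ with intensity $f_1S_1(\tau-s)$, and cover the whole window with total intensity $f_1(m_1-\int_0^\tau S_1)$. □

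### A.6 Consistency

*Proof of Theorem 3.* Take $\varphi(k)=k_j$. By assumption $\epsilon(\delta)=O(\delta)$, so (4) gives $|M(y)-M(0)-\kappa_{ij}y|\le Cy^2$ for small $y$. Since $M$ is bounded, this holds for all $y>0$ with a larger $C$. By (3), the bias of $\hat\kappa_{ij}$ is at most $2C/u$.

The counts $N_i$ and $N_j$ are dominated by independent Poisson variables with means at most $\lambda_+$. For $u\ge1$,

$$\operatorname{Var}\hat\kappa_{ij}\le\frac{u^2}{n}\,e^{\lambda_+(u^2-1)}(\lambda_++\lambda_+^2)=n^{-1+o(1)} .$$

Hence $\hat\kappa_{ij}-\kappa_{ij}=O_P(1/u)$. By (1), $\kappa_{ij}$ is zero for non-edges, and nonzero with the correct sign for monotone edges. The threshold $u^{-1/2}$ tends to zero more slowly than $1/u$. A union bound over the finitely many pairs completes the proof. □
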